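# Entanglement-Enabled Communication Against an Unconstrained Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel gave a classical multiple-access channel on which two senders can communicate only if they share entanglement. His jammer obeys a power constraint, and his classical senders may use their state information only through letter-by-letter modulators that the jammer observes. We construct channels that need neither restriction. The jammer has no power limit and knows the environmental states in advance. The senders may use arbitrary codes with non-causal state information and shared randomness. As in the original model, there is no feedback and no secret key shared with the receiver.

To every nonlocal game we attach a binary-output channel that passes the senders' signal with probability $\delta$ in rounds they win, and the jammer's signal with probability $q$. As $\delta\to0$, the critical ratio $q/\delta$ converges to the asymptotic value of the game under parallel repetition. For the CHSH game the limit is $(1+\sqrt5)/4$ for classical codes and $(2+\sqrt2)/4$ for entangled codes. For causal classical codes the ratio is $3/4$.

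Every Bell-nonlocal correlation enables communication over one of these channels. With large enough alphabets and several copies per channel use, it raises the capacity from exactly zero to at least $1-\varepsilon$ bits. Wherever our bounds separate classical from entangled codes, $\Theta(\log\frac1\varepsilon)$ ebits in total are necessary and sufficient for some fixed positive rate at error $\varepsilon$, at all large block lengths.

## I. Introduction

Can a classical channel be useless for every classical code and yet be almost perfect once its senders are entangled?

Entanglement between senders can enlarge the rate regions of classical networks. This was shown for interference channels in [2] and for multiple-access channels in [3], and a general theory was developed in [4]. With causal state information at the senders, Yao and Jafar obtained capacity ratios that grow exponentially with the number of senders, or without bound for three senders [5]. They also showed that entanglement can activate the zero-error capacity of a channel with causal state information [6]. In [7], entangled light distributed from a sender to a receiver supplies the correlation needed to withstand a jammer.

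Our starting point is the work of Nötzel [1], in which entanglement between the senders turns a vanishing Shannon capacity into a positive one. The environment gives uniform bits $x$ to Alice and $y$ to Bob. Their modulators respond with bits $\alpha,\beta$, their encoders supply bits $a,b$, and Charlie receives
$$c=a\oplus b\oplus\alpha\oplus\beta\oplus xy\oplus s .$$
The jammer James chooses $s$. He knows $xy$, $\alpha$ and $\beta$, and may flip a fraction $\Lambda$ of the symbols. For $\frac14\le\Lambda<\frac{\sqrt2}4$, classical modulators allow no communication, while modulators that play the CHSH game with EPR pairs do.

This separation depends on the power constraint. It also depends on the rule that only the modulators, whose outputs James sees, may react to $x$ and $y$.

**Remark 1.** If that rule is dropped, the separation disappears. Let Alice and Bob share fresh uniform bits $r,r'$ in each channel use, and let $u$ be Alice's code symbol. They put $\alpha=\beta=0$, $a=u\oplus xr'$ and $b=ry\oplus rr'$. Then
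$$c=u\oplus(x\oplus r)(y\oplus r')\oplus s .$$
The noise $(x\oplus r)(y\oplus r')$ is independent of all that James sees. By [8, Theorem 3], as evaluated for this channel in [1], the capacity is positive for every $\Lambda<\frac12$. For $\Lambda\ge\frac12$ James can use uniform noise, which is admissible with probability at least $\frac12$, and then no code of any kind achieves a positive rate. This does not contradict [1], whose definitions exclude such encoders.

We show that entanglement-enabled communication survives the removal of both restrictions if the channel is changed. In our channel, the senders' signal passes through a gate that can open only when they win a nonlocal game. James has a gate of his own. It opens at random, and he knows in advance when it will be open. Charlie receives the logical OR of the two gated signals.

James wins if he can insert an exact imitation of a second legitimate transmission. To do so, he must fit the random set of rounds won by the senders into his own open slots. With non-causal state information the senders can correlate their wins across the whole block, so the probability of winning one round does not decide the matter. We prove that the deciding quantity is the exponential rate at which they can win *all* rounds of the repeated game. This gives three results.

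1. For every game, the classical and the entangled jamming thresholds are determined up to a factor $1/(1-\delta)$, where $\delta$ is the probability that a won round opens the gate (Theorem 1 and Corollary 2).
2. Every nonlocal correlation enables communication over some such channel, and the gap can approach the full bit that a binary output can carry (Theorem 3).
3. When these bounds separate the two thresholds, the entanglement needed for a positive rate depends on the error probability but not on the block length (Theorem 4).

We know of no earlier example in which entanglement between senders activates the Shannon capacity against an unconstrained jammer when all classical codes are admitted.

Several tools come from earlier work. Imitating a transmission is the symmetrization attack [8], [9], and the version with several imitations comes from list decoding [10]. The attack is made possible by a recent theorem on thinning spread random sets. It was conjectured by Talagrand [11] and proved by Fang and Wang [12] using a method of Li [13]. The asymptotic values of the CHSH game are taken from [15]–[17]. Lemma 8 uses the conditioning argument of the parallel repetition theorem [18], [19]. Lemma 9 is Ahlswede's elimination technique [20] with a key of constant size, as in [21]. What is new here is the channel, the identification of its thresholds with repeated-game values, and the separations that follow.

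## II. Notation and Definitions

All alphabets are finite, $\log$ is to base 2, and $h$ is the binary entropy. We identify vectors in $\{0,1\}^n$ with subsets of $[n]$, and apply $\vee$, $\wedge$, $\oplus$ and $\le$ componentwise. The law of $n$ independent bits with mean $q$ is $\mathrm{Ber}_q$.

A family $D\subset\{0,1\}^n$ is a *down-set* if it is closed under taking subsets. For distributions on $\{0,1\}^n$ we write $\mu\preceq\nu$ if $\mu(D)\ge\nu(D)$ for every down-set $D$. By Strassen's theorem [22], this holds if and only if there is a coupling of $z\sim\mu$ and $g\sim\nu$ with $z\le g$ almost surely.

We also use the Gilbert–Varshamov bound. For $\rho\le\frac12$, there is a binary code of length $N$ with minimum distance greater than $\rho N$ and at least $2^{N(1-h(\rho))}$ words.

A *correlation* is a conditional distribution $Q(\alpha,\beta|x,y)$ in which the marginal of $\alpha$ does not depend on $y$ and that of $\beta$ does not depend on $x$. It is *local* if it is a mixture of deterministic pairs $\alpha(x),\beta(y)$. It is *quantum* if it arises from local measurements on a finite-dimensional bipartite state.

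**Definition 1 (Game).** A game $\Gamma=(p,V)$ consists of a distribution $p$ on $\mathbf X\times\mathbf Y$ and a function $V:\mathbf X\times\mathbf Y\times\mathbf A\times\mathbf B\to[0,1]$. For a correlation $Q(\alpha^k,\beta^k|x^k,y^k)$, set
$$\mathrm{val}_k(Q):=\mathbb E\prod_{i=1}^kV(x_i,y_i,\alpha_i,\beta_i),$$
where the pairs $(x_i,y_i)$ are independent with law $p$. Let $\omega_r^{(k)}$ and $\omega_e^{(k)}$ be the suprema of $\mathrm{val}_k$ over local and over quantum correlations. Define
$$\omega_{\rm cau}:=\omega_r^{(1)},\qquad \omega_r:=\sup_k\big(\omega_r^{(k)}\big)^{1/k},\qquad \omega_e:=\sup_k\big(\omega_e^{(k)}\big)^{1/k}.$$

By supermultiplicativity, the two suprema over $k$ are limits. They are the *asymptotic values* of the game.

**Definition 2 (Channel).** For $\delta,q\in(0,1)$, the memoryless channel $\mathcal N(\Gamma,\delta,q)$ acts as follows. The environment draws $(x,y)\sim p$ and an independent bit $g$ with mean $q$. Alice inputs $(a,\alpha)\in\{0,1\}\times\mathbf A$, Bob inputs $(b,\beta)\in\{0,1\}\times\mathbf B$, and James inputs $s\in\{0,1\}$. The channel draws a bit $t$ with mean $\delta V(x,y,\alpha,\beta)$ and outputs
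$$c=\big(t\wedge(a\oplus b)\big)\vee(g\wedge s).$$

This is a modulated arbitrarily varying multiple-access channel in the sense of [1], with no cost on $s$.

**Definition 3 (Code).** A code of length $n$ has messages $m=(m_A,m_B)\in[M_A]\times[M_B]$, with $M:=M_AM_B$, and a decoder $\phi$ defined on $\{0,1\}^n$. Its encoder is a correlation that gives Alice $(a^n,\alpha^n)$ on input $(m_A,x^n)$ and gives Bob $(b^n,\beta^n)$ on input $(m_B,y^n)$. The code is

- *classical* (class $r$) if the encoder is local;
- *entangled* (class $e$) if the encoder is quantum;
- *causal classical* (class $\rm cau$) if each sender's $i$-th input is a function of shared randomness, that sender's message and that sender's first $i$ states;
- *$Q$-modulated* if $a^n$ and $b^n$ are fixed code words of $m_A$ and $m_B$, and $(\alpha^n,\beta^n)$ is produced by applying $Q$ independently to consecutive blocks of states.

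The codes of [1] are the $Q$-modulated codes with a single-letter $Q$.

**Definition 4 (Error and threshold).** James knows the code and $(x^n,y^n,g^n)$, and chooses $s^n$ by an arbitrary randomized rule. The error of a code is the probability that $\phi(c^n)\ne m$ for uniform $m$, maximized over his rules. For $\star\in\{\mathrm{cau},r,e\}$, the region $\mathcal R_\star$ is the convex closure of the rate pairs that codes of class $\star$ achieve with vanishing error. The threshold is
$$q_\star(\Gamma,\delta):=\sup\{q:\mathcal R_\star\ne\{(0,0)\}\},\qquad \sup\emptyset:=0 .$$

We call James *omniscient* if he additionally sees the messages, all inputs and $t^n$.

For a given code and message pair $m$, let $\mu_m$ be the law of the *signal*
$$z^n:=t^n\wedge(a^n\oplus b^n).$$
The signal is independent of $g^n$, and Charlie receives $c^n=z^n\vee(g^n\wedge s^n)$.

## III. Results and Proof of Main Result

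**Theorem 1.** Let $\Gamma$ be a game, $\delta,q\in(0,1)$ and $\star\in\{\mathrm{cau},r,e\}$. The following hold for $\mathcal N(\Gamma,\delta,q)$.

1. If $q<\delta\omega_\star$, then $\mathcal R_\star$ contains $(R,0)$ and $(0,R)$ for some $R>0$. These rates are achievable even against an omniscient James.
2. If $q\ge\dfrac{\delta\omega_\star}{1-\delta+\delta\omega_\star}$, then every code of class $\star$ has error at least $\frac12(1-\frac1M)$, so $\mathcal R_\star=\{(0,0)\}$. For $\star=\mathrm{cau}$, the condition $q\ge\delta\omega_{\rm cau}$ suffices. James needs to know only $g^n$.

Consequently $q_{\rm cau}=\delta\omega_{\rm cau}$, and for $\star\in\{r,e\}$,
$$\omega_\star\le\frac{q_\star(\Gamma,\delta)}{\delta}\le\frac{\omega_\star}{1-\delta+\delta\omega_\star},\qquad \lim_{\delta\to0}\frac{q_\star(\Gamma,\delta)}\delta=\omega_\star .$$

In the CHSH game, $x,y$ are uniform bits and $V$ is the indicator of $\alpha\oplus\beta=xy$. Its one-round classical value is $\frac34$. Its asymptotic classical value is $\frac{1+\sqrt5}4$: the lower bound is due to Barak et al. [15] and the upper bound to Ambainis [16]. Perfect parallel repetition for entangled XOR games [17] gives $\omega_e=\frac{2+\sqrt2}4$, which is attained with one EPR pair per round. Substituting these values gives the following.

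**Corollary 2.** For the CHSH game the thresholds are:

| Codes | $\lim_{\delta\to0}q_\star/\delta$ | $q_\star$ at $\delta=\frac1{10}$ |
|---|---|---|
| causal classical | $3/4$ | $0.075$ |
| all classical | $(1+\sqrt5)/4\approx0.809$ | between $0.0809$ and $0.0825$ |
| all entangled | $(2+\sqrt2)/4\approx0.854$ | between $0.0853$ and $0.0867$ |

In particular, on $\mathcal N(\mathrm{CHSH},\frac1{10},\frac1{12})$, every classical code with at least two message pairs has error at least $\frac14$, whatever its length. On the same channel, letter-by-letter EPR modulation achieves a positive rate.

Thus looking ahead strictly helps classical senders, but not enough to match entanglement. As $\delta\to0$, the EPR modulation of [1] attains the best threshold of any entangled code.

A local correlation can never enable communication, because the codes that it modulates are classical. Every other correlation can.

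**Theorem 3.** Let $Q$ be a correlation that is not local.

1. There is a channel $\mathcal N(\Gamma,\delta,q)$, with $\Gamma$ defined on the alphabets of $Q$, for which $\mathcal R_r=\{(0,0)\}$ while $Q$-modulated codes achieve a positive rate.
2. For every $\varepsilon\in(0,1)$ there are $k$ and a channel $\mathcal N(\Gamma',\delta,q)$, with $\Gamma'$ defined on the alphabets of $Q^{\otimes k}$, with the following properties. We have $\mathcal R_r=\{(0,0)\}$, and James can hold the success probability of every classical code to at most $\varepsilon+\frac1{\varepsilon M}$. Codes modulated by $Q^{\otimes k}$ achieve $(1-\varepsilon,0)$ and $(0,1-\varepsilon)$.

The rates in both parts are achievable against an omniscient James.

Since the output is binary, no sum rate exceeds 1. Part 2 therefore approaches the largest possible gap.

**Theorem 4.** Suppose that
$$\frac{\delta\omega_r}{1-\delta+\delta\omega_r}\le q<\delta\omega_e ,$$
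and let James be as in Definition 4.

1. A code whose encoder uses shared randomness and a state on $\mathbb C^d\otimes\mathbb C^d$ has error at least $\frac1{2d}(1-\frac1M)$.
2. There are $R>0$ and $C<\infty$, depending only on the channel, such that the following holds. For every $\varepsilon\in(0,\frac12]$ and all sufficiently large $n$, some code of length $n$ has $M_A\ge2^{nR}$, has error at most $\varepsilon$, and uses a state of local dimension $d\le\varepsilon^{-C}$.

### Proof of Theorem 1

We use three lemmas. The first says that the signal fits into a set of independently opened slots, however the senders correlate their rounds.

**Lemma 5.** Let $q_0\in(0,1)$ and $\star\in\{r,e\}$. If $q_0\ge\delta\omega_\star/(1-\delta+\delta\omega_\star)$, then every code of class $\star$ satisfies $\mu_m\preceq\mathrm{Ber}_{q_0}$ for all $m$. For causal classical codes, $q_0\ge\delta\omega_{\rm cau}$ suffices.

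The second turns this into an attack.

**Lemma 6.** Let $\nu_m\preceq\mathrm{Ber}_{q_0}$ for each of the $M$ message pairs $m$, and let $L\in\mathbb N$ satisfy $Lq_0\le q$. Looking only at $g^n$, James can arrange that
$$g^n\wedge s^n=z_1\vee\dots\vee z_L .$$
Here $(m_1,z_1),\dots,(m_L,z_L)$ are independent of each other and of the senders' message and signal, each $m_j$ is uniform, and $z_j\sim\nu_{m_j}$ given $m_j$. If $\nu_m=\mu_m$ for all $m$, then Charlie succeeds with probability at most
$$\frac1{L+1}+\frac L{2M}.$$

The third is the direct part.

**Lemma 7.** Let $Q$ be a correlation for $k$ rounds with $\delta^k\,\mathrm{val}_k(Q)>q^k$. There is an $\ell\in\mathbb N$ such that, for every $N$, some $Q$-modulated code of length $k\ell N$ has $M_B=1$, $M_A\ge2^{N(1-h(1/4))}$, and error at most $e^{-N/800}$ against an omniscient James. The same holds with Alice and Bob exchanged.

Suppose $q<\delta\omega_\star$. By Definition 1, some $k$ and some $Q$ of the appropriate class satisfy the hypothesis of Lemma 7. For $\star=\mathrm{cau}$ we take $k=1$, so that the code is causal. Padding to arbitrary lengths gives part 1.

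Part 2 follows from Lemmas 5 and 6 with $q_0=q$ and $L=1$. The bounds on $q_\star$ restate the two parts. ∎

### Proof of Theorem 3

A Bell violation in a single round need not survive repetition. For example, a correlation that wins CHSH with probability $0.8$ is nonlocal, but it does not exceed $\omega_r$. We handle this by testing the Bell inequality only weakly.

**Lemma 8.** Let $p$ be uniform on $\mathbf X\times\mathbf Y$, and let the game $(p,B)$ have one-round classical value $b_0$. Let $\gamma>0$ satisfy $b_0+\gamma<1$. For all sufficiently small $\eta>0$, the game $(p,\,1-\eta+\eta B)$ satisfies
$$\omega_r\le1-\eta(1-b_0-\gamma).$$

The local correlations form a polytope, so some linear functional separates $Q$ from them. After rescaling and adding a constant, this functional is the value of a game $(p,B)$ with uniform $p$. Its value $b_Q$ at $Q$ exceeds its one-round classical value $b_0$.

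Put $\gamma=(b_Q-b_0)/3$. Choose $\eta\le\gamma$ small enough for Lemma 8, and let $\Gamma=(p,V)$ with $V=1-\eta+\eta B$. Using $\ln(1-u)\ge-u-u^2$ for $0\le u\le\frac12$, we get
$$\mathbb E_Q\ln V\ \ge\ -\eta(1-b_Q)-\eta^2\ >\ -\eta(1-b_0-\gamma)\ \ge\ \ln\omega_r(\Gamma). \tag{1}$$

*Part 1.* By (1) and Jensen's inequality, $\mathrm{val}_1(Q)>\omega_r$. Choose $\delta$ so small that $\omega_r/(1-\delta)<\mathrm{val}_1(Q)$, and put $q=\delta\omega_r/(1-\delta+\delta\omega_r)$. Theorem 1 gives $\mathcal R_r=\{(0,0)\}$. Since $q<\delta\,\mathrm{val}_1(Q)$, Lemma 7 gives a positive rate.

*Part 2.* By (1) we can choose $\tau$ with $\omega_r(\Gamma)<\tau<\exp(\mathbb E_Q\ln V)$. Let one round of $\Gamma'$ consist of $k$ rounds of $\Gamma$, with payoff
$$V':=\mathbf 1\Big\{\prod_{j=1}^kV(x_j,y_j,\alpha_j,\beta_j)\ge\tau^k\Big\}.$$
By the law of large numbers, $Q^{\otimes k}$ wins $\Gamma'$ with probability tending to 1 as $k\to\infty$. On the other hand, $V'\le\tau^{-k}\prod_jV(x_j,y_j,\alpha_j,\beta_j)$. Applying this in every round of the repeated game gives
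$$\omega_r(\Gamma')\le\big(\omega_r(\Gamma)/\tau\big)^k\longrightarrow0 .$$

Choose $\xi\in(0,\frac1{16})$ with $h(8\xi)\le\varepsilon$, and set
$$\delta=1-\xi,\qquad q=\xi,\qquad L=\lceil1/\varepsilon\rceil,\qquad q_0=\xi/L .$$
Take $k$ so large that $Q^{\otimes k}$ wins $\Gamma'$ with probability at least $1-\xi$, and that Lemma 5 applies to classical codes for $\Gamma'$ with this $q_0$. Theorem 1 then gives $\mathcal R_r=\{(0,0)\}$. Lemma 6 bounds the success probability of every classical code by
$$\frac1{L+1}+\frac L{2M}\le\varepsilon+\frac1{\varepsilon M}.$$

For the direct part, let the senders modulate with $Q^{\otimes k}$ and let Bob send $b^n=0$. Whatever James does, $c_i\ne a_i$ is possible only if $t_i=0$ or $g_i=1$. These events are independent over $i$, and each has probability at most $3\xi$. With probability tending to 1, at most $4\xi n$ of them occur. A Gilbert–Varshamov code of distance greater than $8\xi n$ corrects that many errors and has rate at least $1-h(8\xi)\ge1-\varepsilon$. Exchanging the senders completes the proof. ∎

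### Proof of Theorem 4

*Part 1.* Let $\psi=\sum_{i\le d}\sqrt{\lambda_i}\,|ii\rangle$ be a pure state in Schmidt form. By the Cauchy–Schwarz inequality,
$$|\psi\rangle\langle\psi|\le d\sum_i\lambda_i|ii\rangle\langle ii| .$$
Taking mixtures, every state on $\mathbb C^d\otimes\mathbb C^d$ is at most $d$ times a separable state.

Replace the state of the code by this separable state. The result is a classical code, and its signal laws $\nu_m$ satisfy $\mu_m\le d\,\nu_m$ pointwise. By Lemma 5, James can apply Lemma 6 to the $\nu_m$ with $L=1$. The resulting error probability is
$$\frac1{M^2}\sum_{m,m',z,z'}\mu_m(z)\nu_{m'}(z')\,\mathbf 1\{\phi(z\vee z')\ne m\}\ \ge\ \frac1{dM^2}\sum_{m,m',z,z'}\mu_m(z)\mu_{m'}(z')\,\mathbf 1\{\phi(z\vee z')\ne m\}.$$
The last sum is unchanged when $\ne m$ is replaced by $\ne m'$. If $m\ne m'$, at least one of the two indicators equals 1. Hence the sum is at least $M(M-1)/2$, which proves part 1.

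*Part 2.* Entanglement is needed only to deliver a short key. Note that $\omega_e>0$ implies $\omega_{\rm cau}>0$, since $V$ must be positive at some point with $p(x,y)>0$.

**Lemma 9.** Let $\sigma:=\delta\omega_{\rm cau}(1-q)/2>0$, let $\varepsilon\in(0,\frac12]$, and put $K:=\lceil256/(\varepsilon\sigma^2)\rceil$. For all large $n$ there are $K$ classical codes of length $n$, with $M_A=\lceil e^{\sigma^2n/16}\rceil$, $M_B=1$ and a common encoder for Bob, with the following property. If one of them is selected uniformly, and the selection is known to Alice and Charlie but not to James, then the error is at most $3\varepsilon/4$.

Fix a quantum correlation $Q$ satisfying the hypothesis of Lemma 7. Alice privately draws a uniform key from $[K]$ and sends it with the code of that lemma. A value $N=O(\log\frac1\varepsilon)$ accommodates $K$ keys and makes the error at most $\varepsilon/4$. This step uses $\ell N$ copies of one fixed state, so the local dimension is at most $\varepsilon^{-C}$.

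She then sends her message with the selected code from Lemma 9. James sees only the environment, which is independent of the key, so the total error is at most $\varepsilon$. The length of the first step does not depend on $n$. The rate therefore tends to $\sigma^2/(16\ln2)$, and we can take $R=\sigma^2/16$. ∎

Lemma 9 also shows that a secret key shared with Charlie has to be excluded for these channels to have zero classical capacity.

**Remark 2.** The loss $\delta<1$ is essential. Consider the CHSH channel with $\delta=1$, and on each pair of rounds use
$$\alpha_1=x_1x_2,\qquad \beta_1=0,\qquad \alpha_2=0,\qquad \beta_2=y_2(y_1\oplus1).$$
The indicators of losing the two rounds are $x_1(y_1\oplus x_2)$ and $y_2(y_1\oplus x_2\oplus1)$. Their product is zero, so at least one round of every pair is won.

Let Bob send zeros. If Alice sends ones, Charlie never receives the pair $00$. If she sends zeros, he receives it whenever both of James's gates are closed. Repetition and the outer code of Lemma 7 then give a positive classical rate for every $q<1$.

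## IV. Proofs of Auxiliary Statements

**Proof of Lemma 5.** Fix $m$. Since $z^n\le t^n$, it suffices to show that the law of $t^n$ is $\preceq\mathrm{Ber}_{q_0}$.

Generate $t^n$ in two steps. Given the states and the senders' inputs, first put each $i$ into a set $T$ independently with probability $V(x_i,y_i,\alpha_i,\beta_i)$. Then retain each element of $T$ independently with probability $\delta$. For every nonempty $S\subset[n]$,
$$\mathbb P(S\subset T)=\mathbb E\prod_{i\in S}V(x_i,y_i,\alpha_i,\beta_i)\le\omega_\star^{(|S|)}\le\omega_\star^{|S|}. \tag{2}$$
To see the first inequality, let two players of the $|S|$-fold game place their questions in the positions $S$. They draw the remaining pairs $(x_i,y_i)$ from shared randomness and run the encoder for $m$. This strategy is local for a classical code and quantum for an entangled code.

The hypothesis on $q_0$ is equivalent to $\frac{q_0}{1-q_0}\ge\omega_\star\frac\delta{1-\delta}$. The claim now follows from (2) and Lemma 10 in the Appendix.

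For a causal classical code, condition on the shared randomness and on $(x_j,y_j,t_j)_{j<i}$. Then $(x_i,y_i)$ has law $p$, while $\alpha_i$ is a function of $x_i$ and $\beta_i$ is a function of $y_i$. It follows that
$$\mathbb P(t_i=1\mid t^{i-1})\le\delta\omega_{\rm cau}\le q_0 .$$
Take independent uniform variables $U_i$ on $[0,1]$ and generate $t_i=\mathbf 1\{U_i<\mathbb P(t_i=1\mid t^{i-1})\}$ successively. Then $t_i\le\mathbf 1\{U_i<q_0\}$ for all $i$, which is the required coupling. ∎

**Proof of Lemma 6.** For each $j\le L$ independently, draw $m_j$ uniformly. Given $m_j$, use Strassen's theorem to draw $z_j\sim\nu_{m_j}$ together with a vector $g_j\sim\mathrm{Ber}_{q_0}$ such that $z_j\le g_j$.

The vector $g_1\vee\dots\vee g_L$ has independent coordinates of mean $1-(1-q_0)^L\le q$. Adding further ones independently turns it into a vector $\tilde g\sim\mathrm{Ber}_q$ with $z_1\vee\dots\vee z_L\le\tilde g$.

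On observing $g^n$, James samples $(m_j,z_j)_{j\le L}$ from this joint law conditioned on $\tilde g=g^n$. He sends $s^n=z_1\vee\dots\vee z_L$, so that $g^n\wedge s^n=s^n$. Since $g^n$ has the same law as $\tilde g$, his samples have the stated distribution. They are independent of the true message and signal $(m_0,z_0)$, because $g^n$ is.

Suppose now that $\nu_m=\mu_m$ for all $m$. Then the $L+1$ pairs $(m_j,z_j)$, $0\le j\le L$, are independent and identically distributed, and $c^n$ is a symmetric function of them. Let $J$ be the number of indices $j$ with $m_j=\phi(c^n)$. By symmetry, the success probability is $\mathbb EJ/(L+1)$. Moreover,
$$J\le1+\binom J2\le1+\#\{j<j':m_j=m_{j'}\},$$
and the right side has mean $1+\frac{L(L+1)}{2M}$. ∎

**Proof of Lemma 7.** Put $\tau:=\delta^k\mathrm{val}_k(Q)$ and $\theta:=(\tau+q^k)/2$. Bob sends $b=0$ throughout. Divide the transmission into $N$ segments, each consisting of $\ell$ blocks of length $k$, and apply $Q$ to every block. Alice sends one bit per segment by repeating it. Charlie reads this bit as 1 if more than $\theta\ell$ blocks of the segment are received as all ones, and as 0 otherwise.

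Call a segment *good* if both of the following hold:

- more than $\theta\ell$ of its blocks have $t_i=1$ in all positions;
- at most $\theta\ell$ of its blocks have $g_i=1$ in all positions.

In a good segment Charlie reads the bit correctly, whatever James sends. Indeed, $c_i\ge t_i$ when Alice sends 1, and $c_i\le g_i$ when she sends 0.

A block has $t_i=1$ throughout with probability $\tau$, and $g_i=1$ throughout with probability $q^k$. By Hoeffding's inequality, a segment fails to be good with probability at most $2e^{-\ell(\tau-q^k)^2/2}$. Choose $\ell$ so that this is at most $\frac1{10}$.

The segments are good independently of each other and of the message. More than $N/8$ of them fail with probability at most $e^{-2N(1/40)^2}=e^{-N/800}$. As an outer code, use a Gilbert–Varshamov code of length $N$ and distance greater than $N/4$. It corrects $N/8$ errors and has the stated size. ∎

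**Proof of Lemma 8.** Put $\theta:=b_0+\gamma$ and $W:=\max\{2,|\mathbf X||\mathbf Y||\mathbf A||\mathbf B|\}$. It suffices to consider a deterministic strategy for $n$ rounds. Write $B_i$ for the value of $B$ in round $i$, and $B_S:=\prod_{i\in S}B_i$. Let $w_j$ be the average of $\mathbb EB_S$ over all sets $S$ of size $j$. Then $w_0=1$, and $w_j$ is non-increasing in $j$.

Fix $S$ with $|S|=j\le n/2$. Let $Z$ be the list of questions and answers in the rounds of $S$. It takes at most $W^j$ values and determines $B_S$.

Each event $\{Z=\zeta\}$ is a product set in $\mathbf X^n\times\mathbf Y^n$. Conditioned on it, $(x_i,\alpha_i)$ is therefore independent of $(y_i,\beta_i)$, so round $i$ is played with a local correlation. If $P_i$ denotes the conditional law of $(x_i,y_i)$, then
$$\mathbb E[B_i\mid Z=\zeta]\le b_0+\|P_i-p\|_{\rm TV}.$$

Relative entropy with respect to a product measure is superadditive, so in nats
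$$\sum_iD(P_i\|p)\le\ln\frac1{\mathbb P(Z=\zeta)} .$$
If $\mathbb P(Z=\zeta)\ge e^{-\gamma^2n}$, Pinsker's inequality and concavity bound the average of $\|P_i-p\|_{\rm TV}$ over $i\notin S$ by $\sqrt{\gamma^2n/(2(n-j))}\le\gamma$. The remaining values of $\zeta$ have total probability at most $W^je^{-\gamma^2n}$. Multiplying by $B_S$ and averaging over $\zeta$, $i$ and $S$ gives
$$w_{j+1}\le\theta w_j+W^je^{-\gamma^2n}.$$

Let $\kappa:=\min\{\frac12,\frac{\gamma^2}{2\ln W}\}$. For $j\le\lfloor\kappa n\rfloor$, induction gives $w_j\le\theta^j+je^{-\gamma^2n/2}$. By monotonicity, every $j\le n$ satisfies
$$w_j\le\theta^j+\theta^{\lfloor\kappa n\rfloor}+ne^{-\gamma^2n/2}.$$
Therefore
$$\mathbb E\prod_{i=1}^n(1-\eta+\eta B_i)=\sum_j\binom nj\eta^j(1-\eta)^{n-j}w_j\le(1-\eta+\eta\theta)^n+\theta^{\lfloor\kappa n\rfloor}+ne^{-\gamma^2n/2}.$$
Taking $n$-th roots and letting $n\to\infty$, we obtain
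$$\omega_r\le\max\{1-\eta(1-\theta),\ \theta^\kappa,\ e^{-\gamma^2/2}\}.$$
The last two terms are less than 1 and do not depend on $\eta$. For small $\eta$, the first term is the largest. ∎

**Proof of Lemma 9.** In all $K$ codes, Bob sends $b^n=0$, and in every round the senders use the same optimal deterministic one-round strategy. Write $f^n:=g^n\wedge s^n$. Then $c^n=(t^n\wedge a^n)\vee f^n$, and the pair $(t^n,f^n)$ is independent of the message and of the selected code.

Call $(t^n,f^n)$ *typical* if at least $\sigma n$ positions have $t_i=1$ and $f_i=0$. The events $\{t_i=1,g_i=0\}$ are independent and have probability $2\sigma$. Hence, for large $n$, the pair is typical with probability at least $1-\varepsilon/4$, uniformly over James's rules.

Draw all code words of all $K$ codes independently and uniformly. In the selected code, Charlie looks for a unique word $a^n$ whose score
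$$\sum_i(2a_i-1)(2c_i-1)$$
exceeds $\sigma n/2$.

Fix a typical pair. For the transmitted word, each position with $t_i=1$ and $f_i=0$ contributes $+1$. At the other positions $c_i=f_i$ is fixed, and the contributions are independent uniform signs. For any other word, all contributions are independent uniform signs. By Hoeffding's inequality, each word falls on the wrong side of $\sigma n/2$ with probability at most $e^{-\sigma^2n/8}$.

The expected fraction of wrongly decoded messages in one code is thus at most $M_Ae^{-\sigma^2n/8}\le2e^{-\sigma^2n/16}$. Call a code *bad* for the pair if this fraction exceeds $\varepsilon/4$. By Markov's inequality, for large $n$ a code is bad with probability at most $e^{-\sigma^2n/32}$. The probability that more than $\varepsilon K/4$ of the codes are bad is then at most
$$2^Ke^{-\varepsilon K\sigma^2n/128}\le2^Ke^{-2n}.$$

There are at most $4^n$ pairs, and $4^n2^Ke^{-2n}<1$ for large $n$. So some choice of the $K$ codes has at most $\varepsilon K/4$ bad codes for every typical pair. For that choice, the error is at most $\varepsilon/2$ on each typical pair, and at most $3\varepsilon/4$ overall. ∎

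## V. Conclusion

Entanglement-enabled communication requires neither a power constraint on the jammer nor a restriction on how classical senders use their state information. On suitable binary-output channels, any nonlocal correlation separates zero capacity from nearly full capacity. The asymptotic value of a game under parallel repetition acquires an operational meaning as a limiting jamming threshold.

Two questions remain. At fixed $\delta$, we have located $q_r$ and $q_e$ only within a factor $1/(1-\delta+\delta\omega_\star)$. Also, our attack uses James's knowledge of the whole sequence $g^n$, as the attack in [1] uses the whole noise sequence. We prove no converse for a jammer who learns his gates one at a time.

## VI. Appendix: The Thinning Theorem

Domination after thinning is due to Fang and Wang [12], building on [13]. Theorem 1 depends on the exact constant, so we include a proof of the form we use. It is a second-moment argument of the kind given by Park and Talagrand [14], and we claim no novelty for it.

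**Lemma 10.** Let $T\subset[n]$ be a random set with $\mathbb P(S\subset T)\le\omega^{|S|}$ for all $S\subset[n]$. Obtain $T_\delta$ by retaining each element of $T$ independently with probability $\delta\in(0,1)$. If $q\in(0,1)$ and
$$\frac q{1-q}\ge\omega\,\frac\delta{1-\delta},$$
then the law of $T_\delta$ is $\preceq\mathrm{Ber}_q$.

**Proof.** Let $D$ be a nonempty down-set and put $\pi:=\mathrm{Ber}_q(D)>0$. Consider the multilinear polynomial
$$F(\xi):=\sum_{A\in D}\prod_{i\in A}\xi_i\prod_{i\notin A}(1-\xi_i)=\sum_{S\subset[n]}F_S\prod_{i\in S}(\xi_i-q),$$
where the second expression defines the coefficients $F_S$. If the $\xi_i$ are independent real random variables with mean $q$, then
$$\mathbb EF(\xi)=F_\emptyset,\qquad \mathbb EF(\xi)^2=\sum_SF_S^2\prod_{i\in S}\mathrm{Var}\,\xi_i . \tag{3}$$
On $\{0,1\}^n$, $F$ is the indicator of $D$. Taking $\xi\sim\mathrm{Ber}_q$ in (3) gives
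$$F_\emptyset=\pi,\qquad \sum_SF_S^2\big(q(1-q)\big)^{|S|}=\pi .$$

Now define
$$\xi_i:=\begin{cases}1,& i\in T_\delta,\\[2pt] \dfrac{q-\delta}{1-\delta},& i\in T\setminus T_\delta,\\[6pt] q,& i\notin T.\end{cases}$$
Given $T$, these variables are independent with mean $q$. Their variance is $v:=(1-q)^2\delta/(1-\delta)$ for $i\in T$ and zero otherwise. The hypothesis says that $\omega v\le q(1-q)$. Applying (3) given $T$ and then averaging, we find $\mathbb EF(\xi)=\pi$ and
$$\mathbb EF(\xi)^2=\sum_SF_S^2\,v^{|S|}\,\mathbb P(S\subset T)\le\sum_SF_S^2\big(q(1-q)\big)^{|S|}=\pi .$$

If $T_\delta\notin D$, then no $A\in D$ contains $T_\delta$. Every term in the definition of $F$ then has a factor $1-\xi_i$ with $i\in T_\delta$, so $F(\xi)=0$. By the Cauchy–Schwarz inequality,
$$\pi^2=\big(\mathbb E\,F(\xi)\mathbf 1\{T_\delta\in D\}\big)^2\le\pi\,\mathbb P(T_\delta\in D).$$
Hence $\mathbb P(T_\delta\in D)\ge\pi$. ∎
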